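# The Limits of Truncation in Random Search Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search neural networks (RSNNs) read a graph through independent random depth-first searches from uniform roots. On a connected $n$-node graph of bounded degree, $O(\log n)$ complete searches cover every edge. Ito, Koutra and Wiens, who proved this, proposed stopping the searches early and asked what happens to coverage and expressivity. We show that the answer changes between maximum degree three and four. At degree three, $O((n/\ell)\log n)$ searches of any length $\ell\ge2$ suffice, which is optimal up to the logarithm. At degree four, for every fixed $\alpha<8/9$ and all large $n$, we construct graphs that require $n/\mathrm{polylog}\,n$ searches of length $\alpha n$. Up to logarithmic factors, this is no better than sampling single edges. Polylogarithmically many random walks of the same length cover these graphs. The lower bound also applies to distinguishing two graphs that one round of message passing separates. Finally, for fixed maximum degree $d\ge4$, the fraction of each search that can be dropped while keeping logarithmic sampling lies between $1/(3d^3)$ and $1/(d-1)$.

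## 1 Introduction

Random walk neural networks apply a sequence model to walks sampled from a graph [2, 3], and they can use only what those walks reveal. RSNNs [1] replace the walks by random depth-first searches (DFS). A complete search visits every node, and on bounded-degree graphs logarithmically many searches traverse every edge. The price is a sequence as long as the graph. To reduce this cost, [1, Section 6] suggests truncating the searches and leaves their coverage and expressivity open.

One might expect a smooth trade-off. A search stopped after $\ell$ nodes visits an average node with probability exactly $\ell/n$, so halving the length should roughly double the number of searches. Coverage, however, depends on the least likely node.

To see how a node can become unlikely, consider nodes $a$ and $b$ joined by two parallel paths. Give $a$ two outside edges $x,z$ and give $b$ one outside edge $y$. A search that enters through $x$ first leaves through $z$ with probability $1/3$. One that enters through $y$ does so with probability $1/2$. These probabilities sum to $5/6$, whereas at a single node of degree three they would sum to $1$. We amplify this imbalance until it hides a node for most of the search, and we show that no graph of degree three can do so. Our contributions are as follows.

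- **A Near-Linear Lower Bound.** At maximum degree four, searches that visit any fixed fraction below $8/9$ of the nodes can require $n/\mathrm{polylog}\,n$ samples. This is tight up to logarithmic factors, and the fraction tends to $1$ as the degree bound grows.
- **Separations from Message Passing and Walks.** In this regime, the lower bound holds for every model that reads only the searches. On the same graphs, random walks need only polylogarithmically many samples.
- **Near-Optimal Truncation at Degree Three.** In a connected graph of maximum degree three, every node is among the first $\ell$ visited with probability at least $\ell/(4n)$.
- **A Safe Amount of Truncation.** At fixed maximum degree $d\ge4$, logarithmic sampling survives the removal of the last $1/(3d^3)$ fraction of every search.

## 2 Background and Preliminaries

### 2.1 Notation and Truncated Searches

Unless stated otherwise, $G=(V,E)$ is connected and simple, with $n$ nodes and maximum degree at most $d$. A *random search* draws a uniform root and an independent uniform order of the neighbors of each node. It then runs DFS with these orders. This is the procedure analyzed in [1, Appendix A.2]. (The pseudocode in [1, Appendix B] marks nodes when they are pushed. That is a different traversal, which we do not study.)

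Let $\mathrm{pos}(v)$ be the rank of $v$ in the order of first visits, and let $\Pr_r$ denote probability given the root $r$. For $2\le\ell\le n$, an *$\ell$-search* stops at its $\ell$-th node and *covers* the $\ell-1$ tree edges used so far. We write $m(G,\ell)$ for the least number of independent $\ell$-searches that cover $E$ with probability at least $1/2$.

### 2.2 From Node Coverage to Edge Coverage

The coverage argument of [1] extends to truncated searches in the following form.

**Lemma 2.1 (Early Nodes Yield Edge Coverage).** *If $\Pr[\mathrm{pos}(v)\le\ell-1]\ge p$ for every $v$, then $m\ge(d/p)\ln(|E|/\delta)$ independent $\ell$-searches cover $E$ with probability at least $1-\delta$.*

*Proof.* The first visited endpoint of an edge has position at most $\ell-1$ with probability at least $p$. It then tries that edge first with probability at least $1/d$. Apply a union bound over the edges. ∎

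Since $p=1/n$ is always valid, for fixed $d$ we have
$$\frac{n-1}{\ell-1}\le m(G,\ell)=O(n\log n).\tag{1}$$

## 3 Coverage and Expressive Power under Truncation

Our main result shows that the upper bound in (1), which already holds for $\ell=2$, is nearly attained by searches that visit most of the graph. Define
$$\alpha_d=1-(d-1)^{-d/(d-2)}.$$
Then $\alpha_4=8/9$, and $\alpha_d>1-1/(d-1)$. Implied constants in this section depend on $d$ and $\alpha$.

**Theorem 3.1 (Truncated Searches Miss a Node).** *Fix $d\ge4$ and $0<\alpha<\alpha_d$. For every large $n$, there is a connected $n$-node graph $G$ of maximum degree $d$ and diameter $O(\log^{88}n)$, with a node $v$ of degree three, such that*
$$\Pr[\mathrm{pos}(v)\le\alpha n]=O\!\left(\frac{\log^{88}n}{n}\right).$$
*Hence $m(G,\ell)=\Omega(n/\log^{88}n)$ for all $2\le\ell\le\alpha n$.*

Because a whole node is missed, richer encodings do not help. Let the *record* of a search consist of the visited nodes in order, with their identities and complete neighbor lists. The records determine adjacency encodings of every window size, as well as anonymous tags shared across searches.

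**Corollary 3.2 (Truncated RSNNs vs. Message Passing).** *Under the assumptions of Theorem 3.1, there are two connected graphs on the same $n+3$ nodes, with maximum degree $d$ and different numbers of edges, that have the following property. For $\ell\le\alpha n$, the records of $m$ independent $\ell$-searches on the two graphs are within total variation distance $O(m\log^{88}n/n)$.*

Thus any model computed from the records needs $n/\mathrm{polylog}\,n$ searches to separate this pair with constant advantage. One message-passing layer with sum pooling separates it by counting edges.

**Corollary 3.3 (Truncated Searches vs. Walks).** *On the graph of Theorem 3.1, $O(\log^{89}n)$ independent simple random walks, each with a uniform start and $\lfloor\alpha n\rfloor$ nodes, traverse every edge with probability at least $1/2$.*

*Insights of the analysis.* The graph consists of a large random regular *bulk* and a small layered *funnel*, with $v$ in the top layer. Copies of the gadget from Section 1 join consecutive layers and push the search downward. The difficulty is that a gadget loses its bias once one of its outside edges is used, and a long search uses up many gadgets near the bulk. However, a damaged gadget is exactly neutral. As long as a constant fraction remain intact, the wear therefore decays geometrically from layer to layer. This protects $v$ until the unvisited part of the bulk is about to break into small components.

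## 4 When Truncation Is Safe

Theorem 3.1 requires degree at least four and a length bounded away from $n$. Both restrictions are necessary.

### 4.1 From Reversibility to Coverage at Degree Three

**Theorem 4.1 (Approximate Reversibility).** *Let $G$ be connected with maximum degree at most three. For all nodes $r,v$ and all $1\le\ell\le n$,*
$$\Pr\nolimits_r[\mathrm{pos}(v)\le\ell]\ \ge\ \tfrac14\Pr\nolimits_v[\mathrm{pos}(r)\le\ell].$$
*Consequently $\Pr[\mathrm{pos}(v)\le\ell]\ge\ell/(4n)$. For $\ell\ge2$, any $m\ge\frac{12n}{\ell-1}\ln(|E|/\delta)$ independent $\ell$-searches cover $E$ with probability at least $1-\delta$.*

At degree three, a total budget of $O(n\log n)$ sequence positions can therefore be divided into searches of any length.

### 4.2 Nearly Complete Searches at Bounded Degree

**Theorem 4.2 (Logarithmic Sampling under Mild Truncation).** *Let $G$ be connected with maximum degree at most $d$, where $d\ge4$ and $n\ge4d^2$. If $\ell\ge(1-\frac1{3d^3})n$, then $m\ge60d^5\ln(|E|/\delta)$ independent $\ell$-searches cover $E$ with probability at least $1-\delta$.*

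For example, at degree four the worst-case number of searches is $n^{1+o(1)}$ for length $0.88n$ and $O(\log n)$ for length $0.995n$. All remaining proofs are in Appendix A.

## 5 Discussion and Conclusion

On connected bounded-degree graphs, the logarithmic guarantee of [1] extends to searches shorter by a small constant fraction. At degree three it extends to a nearly optimal trade-off at every length. From degree four onward it fails for fixed fractions below $\alpha_d$, where walks can need far fewer samples than searches.

Our analysis draws on several earlier ideas. The DFS tree path between two nodes is the smart kinetic walk of [4, 5]. Between boundary points of a domain, this walk is known to be reversible on the hexagonal lattice and not on the square lattice [6]. Theorem 4.1 gives an approximate version of this symmetry for every graph of degree three, and it also accounts for the nodes visited off the path.

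Enriquez, Faraud, Ménard and Noiry [7] analyze DFS on the configuration model. Their results identify $\alpha_d$ as the point where the unvisited part of a random regular graph becomes subcritical. Lemma A.2 is a version of this fact with the error probability we need, proved with random clocks in the style of Janson and Luczak [8]. Petručeņa [9] bounds the probability that a randomized DFS reaches a target before any of a set of forbidden nodes. We know of no earlier worst-case bounds for truncated searches beyond (1).

Our results have limitations. The largest safe amount of truncation for $d\ge4$ is not determined exactly. The lower bound is asymptotic, with an exponent $88$ that we have not optimized, so it makes no prediction about molecular benchmarks. It also assumes independent searches from uniform roots. A sampler that restarts at uncovered nodes is not subject to it.

## A Mathematical Proofs

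### A.1 The Lower Bound (Theorem 3.1, Corollaries 3.2 and 3.3)

We first build a multigraph, in which each node orders its half-edges uniformly at random. Subdividing edges does not change the law of the order in which original nodes are visited from an original root, so we can make the graph simple at the end.

Fix $\beta\in(\alpha,\alpha_d)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$.

#### A.1.1 The Construction

Set
$$L=\lceil\ln^2n\rceil,\quad h=5L^2,\quad N=2L^3,\quad S=N^{14},\quad F=h(S+2N)=O(\log^{88}n).$$
Let $n_0$ be even with $10F\le n-n_0\le10F+1$.

There are two kinds of *units*. A *star* is a single node with half-edges. A *valve* consists of nodes $a,b$ joined by a double edge, with further half-edges $x,z$ at $a$ and $y$ at $b$, called its *terminals*. We distribute half-edges among *pools* $0,\dots,h$ as follows.

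- Pool $0$ contains the half-edges of $n_0$ stars of degree $d$. These stars form the *bulk*.
- Each pool $i\ge1$ contains the half-edges of $S$ stars of degree three.
- For each $1\le i\le h$ there are $N$ valves of *level* $i$, with $x,y$ in pool $i-1$ and $z$ in pool $i$.

Choose an independent uniform perfect matching in each pool, and call the resulting multigraph $\Gamma$. Its $F$ non-bulk nodes form the *funnel*. Let $v$ be a fixed star of pool $h$.

**Lemma A.1 (Geometry).** *With probability bounded away from zero, the funnel is connected, every bulk star is within distance $O(\log n)$ of it, and the bulk induces a simple graph.*

*Proof.* Consider a pool $i\ge1$ with $q\le3N$ terminals and $M=3S+q$ half-edges. Regard each terminal as a separate node. If the pool is disconnected, some set of stars and terminals with $j$ half-edges, $2\le j\le M/2$, is matched within itself. For a given set this has probability
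$$\binom{M/2}{j/2}\Big/\binom Mj\le\binom Mj^{-1/2}.$$
Put $t=\min(j,q)$. The terminals of the set can be chosen in at most $(q+1)^t\le(M/q)^{t/12}\le\binom Mj^{1/12}$ ways. The number $s$ of stars is then determined, and $\binom Ss\le\binom{3S}{3s}^{1/3}\le\binom Mj^{1/3}$. The failure probability is therefore at most $\sum_j\binom Mj^{-1/12}=O(M^{-1/6})=o(1/h)$. So the funnel is connected with probability $1-o(1)$.

In pool $0$, replace each valve by a link from $x$ to $y$. By symmetry, this induces a uniform pairing of the bulk half-edges. Such a pairing is simple with probability bounded away from zero, and is then a uniform $d$-regular graph [10]. That graph has diameter $O(\log n)$ with probability $1-o(1)$ [11]. With probability $1-o(1)$, some bulk star is adjacent to a valve in $\Gamma$. From any other bulk star, follow a shortest path toward that one until a valve is met. ∎

#### A.1.2 The Bulk Retains a Core

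Fix a root in the bulk. The *deadline* is the moment when the search visits its $\lceil\beta n_0\rceil$-th bulk star. A half-edge in a pool is *open* until its partner is revealed.

**Lemma A.2 (Unvisited Core).** *There is a constant $c>0$ such that w.o.p. the following holds. If the deadline is reached, the bulk stars then unvisited contain a subgraph of minimum degree at least two that has at least $cn$ nodes of degree $d$.*

*Proof.* Fix all neighbor orders and the matchings outside pool $0$. Give the $M=dn_0+2N$ half-edges of pool $0$ independent uniform marks in $[0,1]$. To reveal the partner of a half-edge, take the other open half-edge with the largest mark. Let $\xi$ be the mark of the latest partner. Given the history, the open marks are independent and uniform on $[0,\xi]$, so this generates a uniform matching.

W.o.p. the following estimates hold with uniform error terms.

(a) The number of open half-edges is always $dn_0\xi^2+o(n)$. Indeed, after $t$ reveals, $-\ln\xi=\sum_{j\le t}E_j/(M-2j+1)$ for independent standard exponentials $E_j$. By Bernstein's inequality, this is within $n^{-0.1}$ of $\frac12\ln\frac M{M-2t}$ whenever $M-2t\ge n^{0.9}$. Monotonicity handles larger $t$. In particular, each reveal changes $\xi$ by $o(1)$.

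(b) For all $0\le\xi\le\theta\le1$, there are $n_0\theta^d+o(n)$ stars with all marks below $\theta$. Among them, those with at least two marks below $\xi$ carry
$$dn_0\,\xi\big(\theta^{d-1}-(\theta-\xi)^{d-1}\big)+o(n)$$
marks below $\xi$. This follows from Hoeffding's inequality on a grid, since the counts are monotone in $\xi$ and $\theta$.

In a first stage, run the search to the deadline, revealing a partner only when the search tries an open half-edge. Let $\theta$ be the final value of $\xi$. The unvisited stars are exactly the non-root stars with all marks below $\theta$. By (b), $\theta=\theta_0+o(1)$, where $\theta_0=(1-\beta)^{1/d}$. The condition $\beta<\alpha_d$ says that $(d-1)\theta_0^{d-2}>1$. We can therefore fix $\xi_0\in(0,\theta_0)$ with
$$\theta_0^{d-1}-(\theta_0-\xi_0)^{d-1}>\xi_0.$$

In a second stage, repeatedly reveal the partner of any open half-edge that is not at an unvisited star with at least two open half-edges. If an unvisited star has two or more marks below the current $\xi$, all the corresponding half-edges are still open. Hence (a) and (b) give
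$$\xi\big(\theta^{d-1}-(\theta-\xi)^{d-1}\big)\le\xi^2+o(1)$$
throughout this stage. This inequality fails in a fixed neighborhood of $\xi_0$, so the stage ends with $\xi>\xi_0$.

The remaining open half-edges are matched among themselves and form a subgraph of minimum degree at least two. Every non-root star with all marks below $\xi_0$ has degree $d$ in it. Take $c=\xi_0^d/2$. ∎

#### A.1.3 Revealing the Graph Ahead of the Search

To study the funnel, we reveal the same matchings in a different order, which exposes dead ends before the search enters them.

An edge is *known* if it is inside a valve or has been revealed. A *piece* is a component of the graph formed by the unvisited nodes and the known edges between them. The search pauses whenever it is about to try an open half-edge, which we call the *head*. Any other open half-edge is *live* if it lies in a piece with a second open half-edge, and *loose* otherwise. A unit is *intact* if all its pool half-edges are live. A *relay* is a star with exactly two live half-edges.

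A *search probe* reveals the partner of the head, and a *cleaning probe* reveals the partner of a loose half-edge. If the partner belongs to a relay, the probe continues from the relay's other open half-edge. In a search probe, the search advances until that half-edge is the head. In a cleaning probe, that half-edge has just become loose. The probe *ends* at the first partner that does not belong to a relay.

The process repeats the following round.

1. Run the search until it pauses.
2. Perform cleaning probes until no loose half-edge remains.
3. If the head is still open, perform a search probe.

A cleaning probe that ends at the head is an *accident*. We use three properties.

- **(P1)** The open half-edges of a piece belong to one unit, and a half-edge that stops being live never becomes live again. This holds because pieces merge only when the sole open half-edge of one of them is closed.
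- **(P2)** A search that enters a piece with an open half-edge pauses inside that piece. Hence, after step 1, all loose half-edges belong to the unit holding the head.
- **(P3)** The *targets* of a probe are the open half-edges of its pool, other than its starting half-edge and those of relays. By symmetry, the probe ends at a uniform target. We write $W$ for the number of targets.

Let $g_i$ be the number of intact valves of level $i$, and let $u_i\ge g_i$ be the number whose terminal $z$ is live. Both are nonincreasing. A search probe is an *ascent* if the next head lies one pool higher, and a *descent* if it lies one pool lower.

At the start of a search probe, all targets are live. An intact valve sends the search from $x$ to $z$ with probability $1/3$, and from $y$ to $z$ with probability $1/2$. Any other valve with $z$ live has exactly one other live terminal, and the search passes from either one to the other. Therefore
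$$\Pr[\text{descent from pool }i]=\frac{u_i}{W},\qquad\Pr[\text{ascent from pool }i-1]=\frac{u_i-g_i/6}{W},\tag{2}$$
where $W$ refers to the probe in question.

**Lemma A.3 (Accidents Have Short Reach).** *Let $H$ be the highest pool that has held the head so far. All probes so far lie in pools below $H+L$. After an accident, the next head lies in a pool at most $H+L$.*

*Proof.* Let $P_j$ count the probes so far in pools $j$ and above, and let $j\ge H+2$. By (P2), each of these probes starts at a loose terminal of a valve of level at least $j$. That valve has not been entered, since it has never held the head. Its other two terminals must therefore have been the ends of earlier probes, in pools $j-1$ and above. Hence $P_j\le P_{j-1}/2$.

There are at most $dn$ probes in total, so $P_{H+L}=0$. The search can enter a unit only through a revealed edge, which gives the second claim. ∎

#### A.1.4 The Funnel Repels the Search

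We use a standard martingale estimate. Let $X_t\in[0,b]$ be adapted, with conditional means $\mu_t$, and fix $0<\eta\le1$. With probability at least $1-2e^{-L}$, all partial sums satisfy
$$\Big|\sum X_t-\sum\mu_t\Big|\le\eta\sum\mu_t+bL/\eta.\tag{3}$$
This is the maximal inequality for the supermartingales $\exp\big(\sum(\lambda X_t-(\lambda+\lambda^2)\mu_t)/b\big)$ with $\lambda=\pm\eta$.

**Lemma A.4 (The Top Pool Is Not Reached).** *W.o.p., if $\Gamma$ is connected, then $v$ is unvisited at the deadline.*

*Proof.* We measure the wear on pool $i$ by $\tau_i$, the sum of $1/W$ over all probes in that pool so far. Let $\omega_i$ be the same sum over search probes only, and let $J$ count accidents. With $c$ from Lemma A.2, set
$$T=d/c,\qquad K=3T+1,\qquad\gamma=e^{-6K}.$$
The *regular period* is the longest initial sequence of probes such that the following conditions hold at the start of each one.

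- **(R1)** $J\le2L$, and $\tau_i\le K$ and $g_i\ge\gamma N$ for all $i$.
- **(R2)** If the probe is in pool $0$, then $W\ge cn$.

Steps 1–4 concern this period, including the state just after its last probe. They apply (3) only $O(h)$ times, so all their estimates hold together w.o.p. By (R2), $\omega_0\le\tau_0\le T$.

*Step 1: cleaning causes little extra wear.* Let $i\ge1$, and let $s_i$ count the intact stars of pool $i$. Every probe in this pool has $3s_i\le W\le3s_i+4N$. The number $s_i$ falls, by one, only when a probe ends at an intact star. Hence $\tau_i\ge\sum_{s=s_i+1}^S1/(3s+4N)$, and (R1) gives $W=\Omega(S)$.

At most $3N$ cleaning probes in pool $i$ start at terminals. At most $J$ start at a star reached directly after an accident. By (P2), every other cleaning probe in this pool immediately follows a search probe that ended at an intact star of the pool. It has exactly two fewer targets than that search probe. Thus
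$$\tau_i\le3\omega_i+O(N/S).\tag{4}$$

*Step 2: wear decays geometrically.* Give weight $1/u_i$ to each descent from pool $i$ and each ascent from pool $i-1$, with $u_i$ evaluated at the start of the probe. Let $D_i$ and $A_i$ be the respective total weights.

Between two consecutive descents from pool $i$ there is an ascent from pool $i-1$ or an accident. Since $u_i$ is nonincreasing, such an ascent weighs at least as much as the earlier descent. Therefore
$$D_i\le A_i+(J+1)/(\gamma N).$$
By (2), the conditional means of the increments of $D_i$ sum to $\omega_i$. Those of $A_i$ sum to at most $(1-\gamma/6)\omega_{i-1}$, because $g_i/u_i\ge\gamma$. Applying (3) with $\eta=\gamma/20$ gives
$$\omega_i\le\rho\,\omega_{i-1}+O(L/N),\qquad\rho=\frac{(1+\eta)(1-\gamma/6)}{1-\eta}<1.$$
Iterating and using (4), we obtain, uniformly in $i$,
$$\tau_i\le3T\rho^i+O(L/N).\tag{5}$$

*Step 3: (R1) never fails.* By (5), $\tau_i<K$. Since $hL/N=O(1)$, we also have $\sum_i\tau_i=O(1)$. A probe is an accident with probability at most $1/W$, so (3) gives $J\le L+O(1)<2L$.

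A probe in pool $i-1$ lowers $g_i$ with probability $2g_i/W$, and a probe in pool $i$ does so with probability $g_i/W$. Nothing else lowers $g_i$. Weighting each decrease by $1/g_i$ and applying (3) with $\eta=1$ gives
$$\ln\frac{N+1}{g_i+1}\le4\tau_{i-1}+2\tau_i+O(L/N)\le18T\rho^{i-1}+o(1).$$
Hence $g_i>\gamma N$. Moreover, there is a constant $i_0\ge1$ such that $g_i\ge0.99N$ for all $i\ge i_0$.

*Step 4: the head stays low.* Suppose the last inequalities hold, and consider a search probe in a pool $i\ge i_0$. By (2), it descends with probability at least $0.99N/W$ and ascends with probability at most $0.835N/W$. So $(10/9)^{\text{pool of the head}}$ is a supermartingale, provided we stop it when any of the following occurs:

- an accident happens;
- the head drops below pool $i_0$;
- some $g_i$ with $i\ge i_0$ drops below $0.99N$;
- the regular period ends.

From any given round, the head rises by $L$ pools before this stopping time with probability at most $0.9^L$. Take a union bound over the $O(n)$ rounds. W.o.p., a head in pool $j$ then stays at or below pool $\max(j,i_0)+L$ until the next accident.

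Together with Lemma A.3, this gives $H\le i_0+L+2LJ$. All probes of the regular period therefore lie in pools below $i_0+2L+4L^2<h$.

*Step 5: the regular period lasts until the deadline.* If $\Gamma$ is connected, the deadline is reached, and w.o.p. the subgraph of Lemma A.2 exists. None of its edges is revealed before the deadline. Indeed, the first one would have to be revealed from an unvisited star with a second open half-edge, hence from a live half-edge, and the process never does this.

So at least $cn$ bulk stars stay intact, and (R2) holds up to the deadline. By Step 3, every probe begun before the deadline belongs to the regular period. By Step 4, none of them lies in pool $h$, so $v$ is not visited. ∎

#### A.1.5 Completing the Proofs

*Proof of Theorem 3.1.* Average Lemma A.4 over the bulk roots. Some outcome $\Gamma$ has the properties in Lemma A.1 and is such that a search from a uniform bulk root visits $v$ before the deadline with probability at most $n^{-2}$.

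At most $4F$ edges of $\Gamma$ touch the funnel. Subdivide these edges with a total of $n-n_0-F\ge9F$ new nodes, at least two on each. The resulting graph $G$ is simple and connected, with $n$ nodes and maximum degree $d$. Its non-bulk nodes form a connected set of size $O(F)$, so its diameter is $O(F)$.

The root falls outside the bulk with probability $O(F/n)$. Since $\beta n_0>\alpha n$ for large $n$, we get $\Pr[\mathrm{pos}(v)\le\alpha n]\le O(F/n)+n^{-2}$. A union bound over the searches gives the bound on $m(G,\ell)$. ∎

*Proof of Corollary 3.2.* Attach a new node to $v$, and attach two new leaves to that node. The second graph also has an edge between these two leaves. Couple the searches by using the same roots and the same orders at the nodes of $G-v$. The records agree unless some search starts at a new node or visits $v$. This has probability $O(mF/n)$. ∎

*Proof of Corollary 3.3.* Let $\ell=\lfloor\alpha n\rfloor$, and fix an edge with an endpoint $w$. Expected hitting times are at most $2|E|$ times the diameter [12], which is $O(nF)$. A stationary walk therefore visits $w$ within $O(nF)$ steps with probability at least $1/2$.

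Divide this walk into $O(F)$ blocks of $\ell-1$ nodes. The blocks have the same law, so each contains $w$ with probability $\Omega(1/F)$. The uniform distribution is at least $1/d$ times the stationary one, and the step after the first visit to $w$ takes our edge with probability at least $1/d$. Each sampled walk thus traverses the edge with probability $\Omega(1/F)$, and $O(F\log n)$ walks suffice. ∎

### A.2 Reversibility at Degree Three (Theorem 4.1)

Assume $r\ne v$, and fix a simple path $P=(p_0,\dots,p_k)$ from $r$ to $v$. A *bridge* of $P$ is either a chord of $P$, or a component of $G-P$ together with its edges to $P$. A bridge half-edge at $p_i$, with $i<k$, is *early* if it precedes $p_ip_{i+1}$ in the order at $p_i$.

We claim that $P$ is the tree path from $r$ to $v$ exactly when every early half-edge lies at the last node where its bridge meets $P$. This follows by induction along $P$. If an early half-edge leads to a later node of $P$, the search reaches the rest of $P$ through that bridge. Otherwise, the search explores the whole bridge and returns. When $P$ is the tree path, the nodes visited up to $v$ are thus those of $P$ and of the bridges with an early half-edge.

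Call a bridge *outer* if it meets $r$ or $v$, and *inner* otherwise. Each internal node of $P$ has at most one bridge half-edge. Let $q$ be the number of these half-edges. In either direction of travel, they are early independently with probability $1/2$.

Fix a set $I$ of inner bridges, and let $\sigma$ count the nodes in $P$ and in the bridges of $I$. We compare two events.

*From $r$.* Consider the event that the early half-edges are precisely the last half-edges of the bridges in $I$. It has probability $2^{-q}/\deg(r)\ge2^{-q}/3$. On this event, $P$ is the tree path and $\mathrm{pos}(v)=\sigma$.

*From $v$.* Consider the event that the tree path to $r$ is the reverse of $P$, and that $I$ is the set of inner bridges with an early half-edge. On this event, $\mathrm{pos}(r)\ge\sigma$. Let $j\le2$ count the bridges that meet $v$ and an internal node of $P$ but not $r$. The event prescribes the status of all but $j$ of the $q$ half-edges. It also requires at least $j$ specified half-edges at $v$ not to be early. Its probability is therefore at most
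$$\frac{2^{j-q}}{j+1}\le\frac43\,2^{-q}.$$

The first event has at least a quarter of the probability of the second. As $(P,I)$ varies, the first events are disjoint and the second events partition the probability space. Summing over the pairs with $\sigma\le\ell$ proves the inequality.

Finally, $\sum_r\Pr_v[\mathrm{pos}(r)\le\ell]=\ell$, so averaging over $r$ gives $\Pr[\mathrm{pos}(v)\le\ell]\ge\ell/(4n)$. Apply Lemma 2.1 with $p=(\ell-1)/(4n)$. ∎

### A.3 Nearly Complete Searches (Theorem 4.2)

Fix a root $r\ne v$. Let $p_0=r,\dots,p_k=v$ be the random tree path, and let $Z=n-k-1$ count the nodes off it. We show that $\mathbb EZ$ is large and that many of these nodes are visited after $v$.

Put $U_{-1}=V$. For $0\le t<k$, let $U_t$ be the component of $v$ in $G-\{p_0,\dots,p_t\}$. Let $O_t$ be the set of neighbors of $p_t$ in $U_t$, and put $o_t=|O_t|$. The node $p_{t+1}$ is the first member of $O_t$ in the order at $p_t$. Given $p_0,\dots,p_t$, it is therefore uniform on $O_t$.

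With conditional probability at least $1/d$, the very first neighbor of $p_t$ lies in $O_t$. In that case, all of $U_{t-1}\setminus(U_t\cup\{p_t\})$ is visited after $v$. The nodes of $U_{k-1}\setminus\{v\}$ always come after $v$. These sets partition the nodes off the path, so
$$\mathbb E[n-\mathrm{pos}(v)]\ge\mathbb EZ/d.\tag{6}$$

Let $b$ be the number of nodes other than $r,v$ that separate $r$ from $v$, and let $Y=\#\{t<k:o_t=1\}$.

**Lemma A.5 (Forced Steps).** $\mathbb EY\le1+b+d\,\mathbb EZ$.

*Proof.* A *route* at time $t$ is a simple path from $p_t$ to $v$ in $U_t\cup\{p_t\}$. Let $A_t$ be the set of nodes of $U_t$ on some route, and $B_t$ the set of nodes of $U_t\setminus\{v\}$ on every route. Put $A_k=B_k=\emptyset$. Call the nodes of $A_t\setminus(A_{t+1}\cup\{p_{t+1}\})$ *lost* at step $t$. A node is lost at most once, and it is then off the path.

Suppose that the choice $p_{t+1}=x$ gives $B_{t+1}\setminus B_t=\{w_1,\dots,w_j\}$ with $j\ge1$, listed in order along a route from $x$. The component $C$ of $x$ in $U_t-w_j$ does not contain $v$. It does contain the $j$ nodes $x,w_1,\dots,w_{j-1}$ of $A_t$.

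Since $w_j\notin B_t$, some $y\in O_t$ lies in the component of $v$ in $U_t-w_j$. No simple path from $y$ to $v$ in $U_t$ meets $C$. So the choice $p_{t+1}=y$, which has probability at least $1/d$, loses at least $j$ nodes.

Taking $x$ to maximize $j$ and summing over $t$ gives $\mathbb E\sum_t|B_{t+1}\setminus B_t|\le d\,\mathbb EZ$. The lemma follows because $|B_0|=b$, and because $o_t=1$ implies $p_{t+1}\in B_t\cup\{v\}$. ∎

**Lemma A.6 (A Degree Potential).** $\dfrac{n-1}{d-1}\le3+\mathbb EY+3\,\mathbb EZ$.

*Proof.* Let $\phi(1)=2$ and $\phi(f)=1/(f-1)$ for $f\ge2$, and put $\Delta(f)=\phi(f)-\phi(f+1)$. While a node $w\ne v$ lies in $U_t$, give it weight $\phi(\deg_{U_t}w)$. Its initial weight is at least $1/(d-1)$. Its weight changes at time $t$ exactly when $w\in O_t$, and it then rises by $\Delta(\deg_{U_t}w)$.

Let $f_t=\deg_{U_{t-1}}p_t$. The last weight of $p_t$ is $\phi(f_t)$, and the last weight of a node off the path is at most $2$. Since $p_t$ is uniform on $O_{t-1}$, the expected total rise equals $\mathbb E\sum_{t=1}^{k-1}o_{t-1}\Delta(f_t)$. Hence
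$$\frac{n-1}{d-1}\le2+2\,\mathbb EZ+\mathbb E\sum_{t=1}^{k-1}\big(\phi(f_t)-o_{t-1}\Delta(f_t)\big).\tag{7}$$

For positive integers $f$ and $o$,
$$\phi(f)-o\Delta(f)\le\frac1o-\frac1f+\mathbf 1[f=1].$$
For $f=1$ this reads $2-o\le1/o$. For $f\ge2$ it reads $\frac{f-o}{f(f-1)}\le\frac{f-o}{fo}$, which holds both for $o\le f-1$ and for $o\ge f$.

The sum in (7) is therefore at most $1+Y+\sum_t(1/o_t-1/f_t)$, since $f_t=1$ implies $o_t=1$. Finally, $1/o_t-1/f_t\le f_t-o_t\le|U_{t-1}\setminus(U_t\cup\{p_t\})|$, so the last sum is at most $Z$. ∎

*Proof of Theorem 4.2.* Let $r$ be one of the $\lceil n/(10d)\rceil$ nodes other than $v$ that are closest to $v$. Then $b\le\mathrm{dist}(r,v)-1\le n/(10d)$. For $n\ge4d^2$ we have $(n-1)/(d-1)-4\ge n/d$. Lemmas A.5 and A.6 and inequality (6) now give
$$\mathbb E_r[n-\mathrm{pos}(v)]\ge\frac{0.9\,n}{d^2(d+3)}\ge\frac n{2d^3}.$$
Since $n-\mathrm{pos}(v)\le n$, it exceeds $n/(3d^3)$ with probability at least $1/(6d^3)$. On that event, $\mathrm{pos}(v)\le\ell-1$. A uniform root is of the chosen kind with probability at least $1/(10d)$, so Lemma 2.1 applies with $p=1/(60d^4)$. ∎
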